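# Minimax Rates for Nonparametric Autoregression with Growing Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study autoregressions of order $p\ge2$ whose coefficients are unknown functions of time in a Sobolev ball of order $\beta$. No stability condition is imposed. We show that the attainable accuracy is governed by the amplitude $M$ of the process. From $n$ observations, the reciprocal of the local spectral density is estimated with robust minimax quadratic risk of exact order
$$\min\Big\{1,\ \big(n^{-1}+M^4n^{-4\beta}\big)^{2\beta/(2\beta+1)}\Big\}.$$
The same rate holds for the coefficients if $p=2$, and for any $p$ if all but two characteristic roots are stable. For every $p\ge2$ and arbitrary roots, the coefficients can be estimated consistently if and only if $M=o(n^\beta)$. We also construct a spectral estimator that adapts to $\beta$ and to the observed amplitude.

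## 1. Introduction

An autoregression with varying coefficients describes a time series whose dynamics change slowly. The model of order $p$ is
$$y_k=\sum_{j=1}^pS_j(x_k)\,y_{k-j}+\xi_k,\qquad x_k=\frac kn,\quad 1\le k\le n, \tag{1.1}$$
where $y_k=0$ for $k\le0$, and the $\xi_k$ are i.i.d. with mean $0$, variance $1$ and unknown law $F$. We wish to recover $S=(S_1,\dots,S_p)'$ and the local spectrum from $y_1,\dots,y_n$.

For $s\in\mathbb R^p$ set
$$a_s(w)=1-\sum_{j=1}^ps_jw^j=\prod_{i=1}^p(1-\lambda_iw),\qquad q_s(w)=a_s(w)\,a_s(1/w).$$
We call $\lambda_1,\dots,\lambda_p$ the roots of $s$. The local spectral density [5] at time $x$ is $1/(2\pi q_{S(x)}(e^{i\omega}))$. It has poles at unit roots, so we work with its reciprocal, that is, with
$$Q(x)=q_{S(x)}.$$

Estimation in (1.1) is well understood under the stability condition $|\lambda_i|\le1-\epsilon$. Optimal rates were obtained by Dahlhaus, Neumann and von Sachs [6] and by Moulines, Priouret and Roueff [12]. Giraud, Roueff and Sanchez-Perez [7] treated prediction. For $p=1$, Arkoun, Brua and Pergamenshchikov proved a sharp oracle inequality [2] and found the Pinsker constant [3].

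For constant coefficients, however, stability is not needed. Least squares is consistent whatever the roots are (Lai and Wei [10]), and sequential estimation works uniformly up to the unit root (Lai and Siegmund [9]). Nearly unstable models with coefficients constant in time are studied in [4]. With varying coefficients, the closest work is that of Andrews and Li [1], who construct pointwise confidence intervals when the autoregressive parameter may reach $1$. We know of no published minimax theory for (1.1) without stability.

We measure accuracy by the robust quadratic risk
$$\mathcal R^*(\widehat S,S)=\sup_{F\in\mathcal P}\mathbf E_{F,S}\|\widehat S-S\|^2,\qquad \|S\|^2=\int_0^1|S(x)|^2\,dx,$$
and define $\mathcal R^*(\widehat Q,Q)$ in the same way. Our aim is to find the minimax risk when $S$ has smoothness $\beta$ and the only other information is that $\mathbf Ey_k^2\le M^2$. The rate turns out to be
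$$\psi_\beta(M)=\begin{cases}n^{-2\beta/(2\beta+1)},& M\le n^{\beta-1/4},\\[1mm] (M/n^\beta)^{8\beta/(2\beta+1)},& n^{\beta-1/4}\le M\le n^\beta,\\[1mm] 1,& M\ge n^\beta.\end{cases} \tag{1.2}$$
So unit roots and explosive episodes do not affect the rate until the amplitude reaches $n^{\beta-1/4}$. Beyond that level a new rate appears. At $n^\beta$ consistent estimation becomes impossible, in contrast with the parametric case.

From [2] we take the idea of reducing (1.1) to a regression model on $[\sqrt n]$ windows. The local estimators have to be different. Freezing the coefficients on a window leaves an error of order $M/\sqrt n$ in each equation, which may be far larger than the noise. We remove this error by filtering the data with a high *power* of a candidate autoregressive polynomial. The candidate is chosen by matching autocovariances, and is then corrected by one Newton step in the manner of Le Cam.

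This filtering is an analogue, for unknown and moving roots, of the removal of a trend by differencing [8]. The term $M^4n^{-4\beta}$ is related to the effect of an unknown mean on variance estimation, found by Wang, Brown, Cai and Levine [14]. As in their work, our lower bound makes a rough nuisance function imitate noise. Here that function is one of the roots, and the process itself amplifies it.

Section 2 lists the conditions. Section 3 constructs the regression model and Section 4 the estimators. The theorems are stated in Section 5. The regression model is analysed in Section 6, and the theorems are proved in Section 7. The Appendix contains three auxiliary lemmas.

## 2. Main conditions

Fix $p\ge2$, $L>0$, $\varsigma\ge1$ and an integer $\beta_*\ge1$. The class $\mathcal P$ consists of the laws with
$$\mathbf E\xi_1=0,\qquad \mathbf E\xi_1^2=1,\qquad \mathbf Ee^{t\xi_1}\le e^{\varsigma t^2/2}\quad(t\in\mathbb R).$$
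It contains the standard Gaussian law.

Let $\mathcal K=\{s\in\mathbb R^p:|s|\le2^p\}$. This ball contains the set $\mathcal K_0$ of all $s$ whose roots lie in the closed unit disc. For integers $1\le\beta\le\beta_*$ and for $M\ge2$, which may depend on $n$, put
$$W_\beta=\{S:[0,1]\to\mathcal K\ :\ \|S^{(\beta)}\|\le L\},$$
$$\Theta_\beta(M)=\Big\{S\in W_\beta:\ \max_{k\le n}\mathbf E_Sy_k^2\le M^2\Big\}.$$
Derivatives are understood in the Sobolev sense. The variances of the $y_k$ do not depend on $F$. On $W_\beta$, the derivatives of order less than $\beta$ are uniformly bounded, and so are $\|S^{(1)}\|$ and $\|Q^{(\beta)}\|$.

For fixed $0<\epsilon<1$, let $\mathcal K_\epsilon$ be the set of $s\in\mathcal K$ having at least $p-2$ roots of modulus at most $1-\epsilon$. Let $\Theta_{\beta,\epsilon}(M)$ consist of the functions in $\Theta_\beta(M)$ with values in $\mathcal K_\epsilon$. For $p=2$ the two classes coincide.

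We write $X_k=(y_k,\dots,y_{k-p+1})'$ and $\Gamma_M=\{\max_k|y_k|\le M\}$. The lag operator is $B$, and $\|\cdot\|_\nu$ is the norm of $L_\nu(\mathbf P)$. The space $\mathcal L_j$ of real Laurent polynomials $\sum_{|i|\le j}c_iw^i$ carries the Euclidean norm $|\cdot|$ of the coefficients, which is the $L_2$ norm on the unit circle.

Positive constants $c,C$ depend only on $p,L,\varsigma,\beta_*,\epsilon$ and the moment order $\nu$. Throughout, $n$ is larger than such a constant.

## 3. Passage to a discrete time regression model

Let $d=[\sqrt n]$, $z_l=l/d$ and $I_l=(z_{l-1},z_l]$ for $1\le l\le d$. Put $r=4\beta_*^2$ and
$$J_l=\{k:\ x_{k-10rp}\in I_l,\ x_{k+10rp}\in I_l\},\qquad N_l=\#J_l\asymp d.$$
Let $\partial J_l$ be the set of integers within distance $4rp$ of an endpoint of $J_l$. The empirical covariance polynomial and the boundary energy of a sequence $u$ are
$$\widehat c_l(u)=\sum_{|j|\le3rp}\Big(\frac1{N_l}\sum_{k\in J_l}u_ku_{k+j}\Big)w^j,\qquad \mathrm{bd}_l(u)=\frac1{N_l}\sum_{k\in\partial J_l}u_k^2.$$

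If $S$ were constant and equal to $s$, then $a_s(B)^ry=a_s(B)^{r-1}\xi$ would have covariance polynomial $q_s^{r-1}$. We therefore set
$$\Psi_l(s)=\widehat c_l\big(a_s(B)^ry\big)-q_s^{r-1},\qquad D_l(s)=|\Psi_l(s)|^2+\mathrm{bd}_l\big(a_s(B)^ry\big),$$
and let $\widehat s_l$ minimize $D_l$ over $\mathcal K$. All minimizers are chosen measurably.

Multiplication by $q_s^{2r-2}$ is an injective linear map from $\mathcal L_p$ to $\mathcal L_{2rp}$. Let $R_s$ be its Moore–Penrose left inverse. Write $\langle\cdot\rangle$ for truncation to the exponents $|j|\le2rp$, and put
$$T_s\Psi=R_s\langle q_s^r\Psi\rangle .$$
The linear map $T_s$ is a smooth function of $q_s\ne0$. Since $1\le|q_s|\le C$ on $\mathcal K$, it is bounded and Lipschitz in $q_s$. Our local estimator of $Q(z_l)$ is
$$Y_l=\big(q_{\widehat s_l}-T_{\widehat s_l}\Psi_l(\widehat s_l)\big)\,\mathbf 1_{\{D_l(\widehat s_l)\le1\}}. \tag{3.1}$$
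It is bounded by a constant and uses neither $\beta$ nor $M$.

To describe its error, set $\mu=M^2n^{-2\beta}$ and
$$\Delta_l=\frac1d+\int_{I_l}|S^{(1)}|,\qquad \mu_l=\mu\Big(1+d\int_{I_l}|S^{(\beta)}|^2\Big).$$
For $S\in W_\beta$, the Cauchy–Schwarz inequality gives
$$\max_l\Delta_l\le Cn^{-1/4},\qquad \frac1d\sum_l\Delta_l^2\le\frac Cn,\qquad \frac1d\sum_l\mu_l\le C\mu. \tag{3.2}$$

**Proposition 3.1.** *Let $S\in W_\beta$ and $F\in\mathcal P$. Then*
$$Y_l=Q(z_l)+\eta_l+\varpi_l,\qquad 1\le l\le d, \tag{3.3}$$
*where the $\eta_l$ are independent and centred. For all $\nu\ge2$ and $M\ge2$,*
$$\|\eta_l\|_\nu\le Cd^{-1/2},\qquad \|\varpi_l\mathbf 1_{\Gamma_M}\|_\nu\le C(\Delta_l+\mu_l).$$
*If $S\in\Theta_\beta(M)$, the indicator can be omitted.*

**Remark 3.1.** The amplitude enters (3.3) only through a perturbation of size $\mu$ in $L_1[0,1]$. After smoothing, this perturbation costs as much as a white noise of intensity $\mu^2$. This explains the sum $n^{-1}+\mu^2$ in the rate.

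## 4. Model selection

Let $\Pi_H$ be the orthogonal projection of $L_2[0,1]$ onto the piecewise polynomials of degree less than $\beta_*$ on $H$ equal intervals. It acts on vector functions coordinatewise. Its kernel is bounded by $CH$. This bound and Taylor's formula give
$$\|\Pi_Hu\|^2\le CH\Big(\int_0^1|u|\Big)^2,\qquad \|u-\Pi_Hu\|\le CH^{-\beta}\|u^{(\beta)}\|. \tag{4.1}$$
We identify a sequence $(Y_l)$ with the step function $Y=\sum_lY_l\mathbf 1_{I_l}$. For $M\le n^\beta$ define
$$\widehat Q_{\beta,M}=\Pi_HY,\qquad H=\big\lceil\psi_\beta(M)^{-1/(2\beta)}\big\rceil. \tag{4.2}$$
For $M>n^\beta$ put $\widehat Q_{\beta,M}=0$.

To select $\beta$ and $M$ from the data we use a version of Lepski's method [11]. Let $\widehat M$ be the least number $2^i$, $i\ge1$, with $2^i\ge\max_k|y_k|$. Put $\psi_0=1$ and $\widetilde Q_0=0$. For $1\le j\le\beta_*$, let $\widetilde Q_j$ be the projection of $\widehat Q_{j,\widehat M}$ onto the $L_2$ ball with centre $\widetilde Q_{j-1}$ and radius $A\,\psi_{j-1}(\widehat M)^{1/2}$. Here $A$ is a sufficiently large constant. We set
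$$\widehat Q_*=\widetilde Q_{\beta_*}. \tag{4.3}$$

The map $s\mapsto q_s$ can degenerate at unit roots. To estimate $S$ we therefore combine (4.2) with normalized least squares, using a normalization similar to that of [12]. Put
$$G_l=\frac1{N_l}\sum_{k\in J_l}\frac{X_kX_k'}{1+|X_k|^2},\qquad h_l=\frac1{N_l}\sum_{k\in J_l}\frac{X_k\,y_{k+1}}{1+|X_k|^2}.$$
Let $\mathcal K_\epsilon^+$ be the compact set of $s\in\mathcal K_\epsilon$ whose roots all have modulus at most $1+\epsilon$, and let
$$\Phi_x(u)=\min_{s\in\mathcal K_\epsilon^+}\Big(|u-s|^2+|q_s-\widehat Q_{\beta,M}(x)|^2\Big).$$
For $M\le n^\beta$, let $\widehat U$ minimize
$$\int_0^1\Big(\Phi_x(U(x))+U(x)'G(x)U(x)-2h(x)'U(x)\Big)dx \tag{4.4}$$
over the range of $\Pi_H$, with $H$ as in (4.2). Define $\widehat S_{\beta,M}(x)$ as the projection of $\widehat U(x)$ onto $\mathcal K$. For $M>n^\beta$ put $\widehat S_{\beta,M}=0$.

## 5. Main results

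Infima below are taken over all estimators. The constants do not depend on $n$ or $M$. We begin with the spectrum.

**Theorem 5.1.** *For every $p\ge2$ and $M\ge2$,*
$$c\,\psi_\beta(M)\le\inf_{\widehat Q}\ \sup_{S\in\Theta_\beta(M)}\mathcal R^*(\widehat Q,Q)\le C\,\psi_\beta(M).$$
*The upper bound is attained by $\widehat Q_{\beta,M}$. The lower bound holds even if the noise is known to be Gaussian.*

The next two theorems concern the coefficients.

**Theorem 5.2.** *For every $p\ge2$ and $M\ge2$,*
$$c\,\psi_\beta(M)\le\inf_{\widehat S}\ \sup_{S\in\Theta_{\beta,\epsilon}(M)}\mathcal R^*(\widehat S,S)\le C\,\psi_\beta(M).$$
*The upper bound is attained by $\widehat S_{\beta,M}$. For $p=2$ this is the minimax rate on the whole class $\Theta_\beta(M)$.*

**Theorem 5.3.** *For every $p\ge2$ and every sequence $M_n\ge2$,*
$$\lim_{n\to\infty}\ \inf_{\widehat S}\ \sup_{S\in\Theta_\beta(M_n)}\mathcal R^*(\widehat S,S)=0\quad\Longleftrightarrow\quad M_n=o(n^\beta).$$

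Finally, the procedure (4.3) has a guaranteed accuracy on the entire Sobolev ball, expressed through the observed size of the trajectory.

**Theorem 5.4.** *For all $1\le\beta\le\beta_*$, $S\in W_\beta$, $F\in\mathcal P$ and $M\ge2$,*
$$\mathbf E_{F,S}\,\|\widehat Q_*-Q\|^2\,\mathbf 1_{\Gamma_M}\le C\,\psi_\beta(M).$$

**Remark 5.1.** If $(1-B)^jy$ is a stable autoregression with varying coefficients, one may take $M$ of order $n^{j-1/2}$. The spectrum is then estimated at the classical rate whenever $\beta\ge j$. The estimator is not told whether there are unit roots or where they lie. Any larger power of $n$ can be reached by a root that exceeds $1$ by only $O(n^{-1}\ln n)$, as in Section 7.4.

**Remark 5.2.** When three or more roots may approach the unit circle, we obtain the exact rate for $Q$ and the exact consistency condition for $S$. We do not determine the exact rate for $S$ in that case. We also do not study sharp constants.

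## 6. Properties of the regression model (3.3)

Fix $l$ and $S\in W_\beta$. Write $\theta=S(z_l)$, $a=a_\theta(B)$ and $q=q_\theta$. We drop the index $l$ from $\Psi$, $D$, $\widehat c$, $\mathrm{bd}$ and $\widehat s$.

The first lemma shows that the power $a^r$ reduces the error of freezing the coefficients from $\Delta_l$ to about $n^{-\beta}$.

**Lemma 6.1.** *If $x_{k-rp},x_k\in I_l$, then*
$$(a^ry)_k=(a^{r-1}\xi)_k+\sum_{j=0}^{rp}\alpha_{k,j}\,\xi_{k-j}+\sum_{j=0}^{rp}\gamma_{k,j}\,y_{k-j}.$$
*The coefficients are nonrandom and satisfy $|\alpha_{k,j}|\le C\Delta_l$ and $|\gamma_{k,j}|\le Cn^{-\beta}\omega_k$, where*
$$\omega_k^2=1+n\int_{x_{k-rp}}^{x_k}|S^{(\beta)}|^2.$$

**Proof.** Let $\overline S$ be the Taylor polynomial of $S$ at $x_k$, of degree $\beta-1$. On $[x_{k-rp},x_k]$ we have $|S-\overline S|\le Cn^{-\beta}\omega_k$. Define
$$(\mathcal Eu)_i=\sum_{j=1}^p\big(\overline S_j(x_i)-\theta_j\big)u_{i-j},\qquad \zeta_i=\xi_i+\big(S(x_i)-\overline S(x_i)\big)'X_{i-1}.$$
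Then (1.1) reads $ay=\mathcal Ey+\zeta$.

The coefficients of the operator $\mathcal E$ are polynomials in $i-k$ of degree less than $\beta$. The constant terms of these polynomials are $O(\Delta_l)$, and their other coefficients are $O(1/n)$. Since
$$B^j\,f(i)-f(i)\,B^j=\big(f(i-j)-f(i)\big)B^j,$$
each commutator with $a$ lowers the degree of these polynomials. Writing $\operatorname{ad}\mathcal E=a\mathcal E-\mathcal Ea$, we get $\operatorname{ad}^\beta\mathcal E=0$. Hence, for $0\le t\le r$,
$$a^{t+\beta-1}\mathcal E=\mathcal E_t\,a^t,\qquad \mathcal E_t=\sum_{j<\beta}\binom{t+\beta-1}{j}(\operatorname{ad}^j\mathcal E)\,a^{\beta-1-j}.$$
The difference operator $\mathcal E_t$ has order at most $\beta p$. Its coefficients are $O(\Delta_l)$ at times within $rp$ of $k$. Applying $a^{t+\beta-1}$ to the equation for $y$ gives
$$a^{t+\beta}y=a^{t+\beta-1}\zeta+\mathcal E_t\,a^ty.$$

Use this identity successively with $t=r-\beta,\ r-2\beta,\dots,r-4\beta^2$. It expresses $(a^ry)_k$ as the sum of three terms:

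- the term $(a^{r-1}\zeta)_k$;
- a linear form in $\zeta_k,\dots,\zeta_{k-(r-1)p}$ with coefficients $O(\Delta_l)$;
- a linear form in $y_k,\dots,y_{k-rp}$ with coefficients $O(\Delta_l^{4\beta})$.

By (3.2), $\Delta_l^{4\beta}\le Cn^{-\beta}$. Substituting the definition of $\zeta$ completes the proof. $\square$

The second lemma is deterministic. It rests on the fact that constant filters commute.

**Lemma 6.2.** *If $D(\theta)\le1$, then $\ |Y_l-q+T_\theta\Psi(\theta)|\le C\,D(\theta)$.*

**Proof.** Let $P$ be a polynomial of degree at most $rp$ with bounded coefficients. Expand $\widehat c(P(B)u)$ and shift the summation index. A shift adds or removes only products of terms indexed in $\partial J_l$. Therefore
$$\big\langle\widehat c(P(B)u)\big\rangle=\big\langle P(w)P(1/w)\,\widehat c(u)\big\rangle+O(\mathrm{bd}(u)). \tag{6.1}$$

Put $\widehat a=a_{\widehat s}(B)$, $\widehat q=q_{\widehat s}$ and $\delta^2=D(\theta)$. Then $D(\widehat s)\le\delta^2\le1$. Applying (6.1) to both sides of $a^r(\widehat a^ry)=\widehat a^r(a^ry)$ gives
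$$(q\widehat q)^{r-1}(q-\widehat q)=\langle\widehat q^{\,r}\Psi(\theta)\rangle-\langle q^r\Psi(\widehat s)\rangle+O(\delta^2). \tag{6.2}$$
The right side is $O(\delta)$. By compactness, Laurent polynomials of bounded degree satisfy $|uv|\ge c|u||v|$. Hence $|q-\widehat q|\le C\delta$, and (6.2) becomes
$$\widehat q^{\,2r-2}(q-\widehat q)=\langle\widehat q^{\,r}\Psi(\theta)\rangle-\langle\widehat q^{\,r}\Psi(\widehat s)\rangle+O(\delta^2).$$
Apply $R_{\widehat s}$ and use $T_{\widehat s}-T_\theta=O(\delta)$. This yields
$$q-\widehat q=T_\theta\Psi(\theta)-T_{\widehat s}\Psi(\widehat s)+O(\delta^2),$$
which is the assertion. $\square$

## 7. Proofs

### 7.1. Proof of Proposition 3.1

We keep the notation of Section 6. Put $v=a^{r-1}\xi$, $e=a^ry-v$ and
$$\Psi^0=\widehat c(v)-q^{r-1},\qquad \Psi^1=\widehat c(v+e)-\widehat c(v),\qquad \eta_l=-T_\theta\Psi^0.$$
The vector $\Psi^0$ is an average of centred, finitely dependent variables. Rosenthal's inequality gives $\|\Psi^0\|_\nu\le Cd^{-1/2}$. It involves only the $\xi_k$ with $x_k\in I_l$, so the $\eta_l$ are independent.

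Define $\varpi_l$ by (3.3), and let
$$V=|\Psi^0|^2+|\Psi^1|+\mathrm{bd}(v+e).$$
If $V\le1/2$, then $D(\theta)\le2V\le1$, and Lemma 6.2 gives $|\varpi_l|\le CV$. If $V>1/2$, then $|\varpi_l|\le C(1+|\Psi^0|)\le CV$, because $Y_l$ is bounded. It remains to estimate $V$.

Suppose first that $S\in\Theta_\beta(M)$. Each $y_k$ is a linear form in the innovations, so $\|y_k\|_\nu\le CM$. Let $k$ be within distance $4rp$ of $J_l$. In Lemma 6.1, use (1.1) to express $y_k,\dots,y_{k-rp}$ through $X_{k-5rp}$ and the later innovations. This gives $e_k=e_k^{(1)}+e_k^{(2)}$, where $e_k^{(1)}$ is a linear form in $X_{k-5rp}$ and
$$\|e_k^{(1)}\|_\nu\le C\mu^{1/2}\omega_k,\qquad \|e_k^{(2)}\|_\nu\le C\Delta_l.$$
In the second bound we used $n^{-\beta}\omega_k\le Cn^{-1/2}\le C\Delta_l$. Moreover, $\mu\sum_k\omega_k^2\le CN_l\,\mu_l$.

There are three kinds of terms in $\Psi^1$.

- The averages of $e_ke_{k+j}$ have $L_\nu$ norm at most $C(\mu_l+\Delta_l^2)$.
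- The averages of $e_k^{(2)}v_{k+j}$ have $L_\nu$ norm at most $C\Delta_l$.
- The averages of $e_k^{(1)}v_{k+j}$ are bounded combinations of the sums $N_l^{-1}\sum_ke_k^{(1)}\xi_{k+i}$ with $|i|\le4rp$. These are martingale sums. By Burkholder's inequality their norms are at most $C(\mu_l/d)^{1/2}\le C(\mu_l+\Delta_l)$.

Also $\|\mathrm{bd}(v+e)\|_\nu\le C(d^{-1}+\mu_l)$. Hence $\|V\|_\nu\le C(\Delta_l+\mu_l)$.

For general $S\in W_\beta$, multiply $e_k^{(1)}$ by the indicator of $\{|X_{k-5rp}|\le\sqrt p\,M\}$. This changes nothing on $\Gamma_M$. It preserves the martingale structure, and all the bounds above hold for the modified variables. $\square$

### 7.2. Proof of the upper bound in Theorem 5.1

Since $Q$ is bounded, we may assume $M\le n^\beta$. Write $Y=Q+\eta+\varpi$, where $\varpi(x)=\varpi_l+Q(z_l)-Q(x)$ on $I_l$. The added term is $O(\Delta_l)$. Proposition 3.1, (3.2) and Minkowski's inequality give
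$$\mathbf E\Big(\int_0^1|\varpi|\Big)^2\le C(n^{-1}+\mu^2).$$
By orthogonality of the $\eta_l$ and (4.1),
$$\mathbf E\|\Pi_H\eta\|^2=\sum_l\mathbf E|\eta_l|^2\,\|\Pi_H\mathbf 1_{I_l}\|^2\le CH/n. \tag{7.1}$$
Consequently
$$\mathbf E\|\widehat Q_{\beta,M}-Q\|^2\le C\big(H^{-2\beta}+H(n^{-1}+\mu^2)\big)\le C\psi_\beta(M), \tag{7.2}$$
because $\max(n^{-1},\mu^2)=\psi_\beta(M)^{(2\beta+1)/(2\beta)}$. For arbitrary $S\in W_\beta$, the same argument gives (7.2) with $\mathbf 1_{\Gamma_M}$ inside the expectation. $\square$

### 7.3. Proof of the upper bound in Theorem 5.2

Again let $M\le n^\beta$. By Lemma A.1, $S$ takes its values in $\mathcal K_\epsilon^+$. Equation (1.1) gives
$$h=GS+\check\eta+\check\varpi,\qquad \check\eta_l=\frac1{N_l}\sum_{k\in J_l}\frac{X_k\,\xi_{k+1}}{1+|X_k|^2},$$
with $|\check\varpi|\le\Delta_l$ on $I_l$. So $\|\check\varpi\|^2\le C/n$. The $\check\eta_l$ are orthogonal and $\mathbf E|\check\eta_l|^2\le C/d$, so (7.1) holds for $\check\eta$.

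Up to a term not depending on $U$, the criterion (4.4) equals $\Lambda(U)-2\int(\check\eta+\check\varpi)'U$, where
$$\Lambda(U)=\int_0^1\big(\Phi_x(U)+(U-S)'G(U-S)\big)dx.$$
Comparing $\widehat U$ with $\Pi_HS$, we get
$$\Lambda(\widehat U)\le\Lambda(\Pi_HS)+2\big(\|\Pi_H\check\eta\|+\|\check\varpi\|\big)\|\widehat U-\Pi_HS\|.$$
Write $\widehat Q=\widehat Q_{\beta,M}$. Since $0\le G\le I$, the choice $s=S(x)$ in $\Phi_x$ gives
$$\Lambda(\Pi_HS)\le2\|\Pi_HS-S\|^2+\|\widehat Q-Q\|^2.$$

Now work on the event of Lemma A.2. Apply Lemma A.3 to $\theta=S(x)$ and to the point $s$ that attains $\Phi_x(\widehat U(x))$. The triangle inequality gives
$$\|\widehat U-S\|^2\le C\big(\Lambda(\widehat U)+\|\widehat Q-Q\|^2\big).$$
The last three inequalities imply that on this event
$$\|\widehat U-S\|^2\le C\big(\|\widehat Q-Q\|^2+\|\Pi_HS-S\|^2+\|\Pi_H\check\eta\|^2+n^{-1}\big).$$
The expectation of the right side is at most $C\psi_\beta(M)$. Projection onto $\mathcal K$ does not increase the loss and makes it bounded. The exceptional event therefore contributes at most $C/n$. $\square$

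### 7.4. Proof of the lower bounds in Theorems 5.1 and 5.2

Let the noise be Gaussian. We use only functions with $S_j=0$ for $j>2$, so the root condition in $\Theta_{\beta,\epsilon}(M)$ holds automatically. Fix a smooth function $\chi$ with compact support in $(0,1)$, such that $0\le\chi\le1$ and $\chi(1/2)=1$.

The classical term is standard. Let $H=\lceil n^{1/(2\beta+1)}\rceil$, $S_2=0$ and
$$S_1(x)=c_0H^{-\beta}\sum_{i=0}^{H-1}\sigma_i\,\chi(Hx-i),\qquad \sigma_i\in\{0,1\}.$$
For small $c_0$ these functions lie in $W_\beta$ and satisfy $\mathbf Ey_k^2\le4/3$. Changing one $\sigma_i$ gives a Kullback–Leibler divergence of at most $Cc_0^2nH^{-2\beta-1}\le Cc_0^2$. Assouad's lemma [13, Theorem 2.12] yields the lower bound $cn^{-2\beta/(2\beta+1)}$ for $S$. The same bound holds for $Q$, whose coefficient of $w$ is $-S_1$.

The classes increase with $M$. It therefore remains to prove the lower bound $c\mu^{4\beta/(2\beta+1)}$ when
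$$n^{-1/2}\le\mu\le\mu_0,$$
where $\mu_0$ is a small constant. In this range $M^2\ge n^{3/2}$.

**Step 1. Two priors.** With small constants $c_1,c_2$, put
$$\tau=\mu^{2/(2\beta+1)},\quad k_0=[n/2],\quad m=[n\tau],\quad \kappa^2=\frac{c_1}{\tau n^{2\beta}},\quad v=M^2\kappa^2=c_1\tau^{\beta-1/2}\le1.$$
Let $J=\{k_0+1,\dots,k_0+m\}$. Under hypothesis $\iota\in\{0,1\}$, the process is
$$y_k=\rho(x_k)\,y_{k-1}+u_k,\qquad u_k=\iota\,\lambda(x_k)\,u_{k-1}+\xi_k,$$
where
$$\lambda(x)=c_2v\,\chi\Big(\frac{x-x_{k_0}}\tau\Big),\qquad \rho(x)=e^{\vartheta\chi(4x)/n}+\sum_{k\in J}g_k\,\chi\big(nx-k+\tfrac12\big).$$
This is (1.1) with $S_1=\rho+\iota\lambda$ and $S_2(x)=-\iota\lambda(x)\rho(x-1/n)$.

Choose $\vartheta\ge0$ so that $y_*=y_{k_0}$ has variance $M^2/16$. This variance equals $k_0<M^2/16$ at $\vartheta=0$, and it is always at least $e^{c\vartheta}$. So such a $\vartheta$ exists, and $\vartheta\le C\ln n$.

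The vector $(u_k)_{k\in J}$ is independent of the past, since $\lambda(x_{k_0+1})=0$ for large $n$. Its covariance matrix has the form $I+6\iota c_2v\,\Xi$, where $\Xi$ is symmetric with operator norm at most $1/2$. This follows from $(1-c_2v)^{-2}-1\le3c_2v$.

Under both hypotheses we draw $t$ uniformly from $[-1,1]$, and then draw
$$g=(g_k)_{k\in J}\sim\mathcal N(0,\Sigma_t),\qquad \Sigma_t=\kappa^2(I+t\,\Xi),$$
independently of the noise. Put $g_k=0$ outside $J$.

**Step 2. The priors concentrate on the class.** With probability tending to one, $|g|^2\le3m\kappa^2$. The $j$-th derivative of the sum in $\rho$ then has squared norm at most $Cc_1n^{2j-2\beta}$. Further, $\sup|\lambda^{(j)}|\le Cn^j$ and
$$\|\lambda^{(\beta)}\|^2\le Cv^2\tau^{1-2\beta}=Cc_1^2.$$
The derivatives of the exponential term are $o(1)$. By Leibniz's rule, $S\in W_\beta$ if $c_1$ is small.

We use the following fact. If a centred Gaussian vector of length $m$ has covariance at most $\sigma^2I$, then the maximum of its absolute partial sums has second moment at most $4\sigma^2m$. To see this, add an independent Gaussian vector that makes the covariance equal to $\sigma^2I$, and apply the inequalities of Jensen and Doob.

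Let $\pi_k=\prod_{k_0<j\le k}(1+g_j)$. Since $\kappa\le1/M$ and $\sqrt m/M\to0$, this fact gives
$$\max_k|\pi_k-1|=O_{\mathbf P}(\sqrt m/M).$$
For $k>k_0$,
$$y_k=\pi_k\Big(y_*+\sum_{k_0<j\le k}u_j/\pi_j\Big). \tag{7.3}$$
When all $\pi_k\in[1/2,2]$, the standard deviation of $y_k$ given $g$ is at most $M/2+C\sqrt n\le M$. Before time $k_0$ the variance is increasing. Hence $S\in\Theta_{\beta,\epsilon}(M)$ with prior probability tending to one.

Apply the same fact to the sum in (7.3), conditionally on $g$, and recall that $4y_*/M\sim\mathcal N(0,1)$. We obtain a constant $C_1$, not depending on $\mu_0$, such that under either hypothesis
$$\mathbf P\Big(\max_{k\in J}\Big|\frac{y_{k-1}}{y_*}-1\Big|>\delta\Big)\le\frac1{20},\qquad \delta=\frac{C_1\sqrt m}M. \tag{7.4}$$

**Step 3. Freezing the amplitude.** The data are equivalent to $(y_k)_{k\le k_0}$ together with the later increments $y_k-y_{k-1}$. These increments equal $g_ky_{k-1}+u_k$ on $J$, and $\xi_k$ after $J$. In the *frozen* experiment, the increments on $J$ are replaced by $g_ky_*+u_k$. We show that, under each hypothesis, the actual and frozen laws differ by at most $1/10$ in total variation.

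Let $\varrho_k$ be the projection of $y_{k-1}/y_*$ onto $[1-\delta,1+\delta]$, and put $\widetilde g_k=\varrho_kg_k$. Outside the event in (7.4), the actual increments on $J$ are $\widetilde g_ky_*+u_k$.

Condition on $t$ and on all the innovations. Then $\varrho_k$ depends only on the $g_j$ with $j<k$. So $g\mapsto\widetilde g$ is a triangular bijection with Jacobian $\prod\varrho_k$. With $f=\widetilde g-g$, the divergence of the law of $\widetilde g$ from the law of $g$ is
$$\mathbf E\Big(\tfrac12f'\Sigma_t^{-1}f+g'\Sigma_t^{-1}f-\sum_k\ln\varrho_k\Big).$$
Gaussian integration by parts gives $\mathbf E\,g'\Sigma_t^{-1}f=\sum_k\mathbf E(\varrho_k-1)$. Since $|f|\le\delta|g|$ and $\varrho_k-1-\ln\varrho_k\le\delta^2$, the divergence is at most
$$Cm\delta^2\le Cn^{2-2\beta}\tau^2/\mu .$$
This equals $C\mu^{1/3}$ for $\beta=1$, and it is at most $Cn^{-3/2}$ for $\beta\ge2$. For small $\mu_0$, Pinsker's inequality and (7.4) prove the claim.

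**Step 4. Comparison of the frozen laws.** Given $t$ and $(y_k)_{k\le k_0}$, the frozen increments on $J$ are centred Gaussian with covariance
$$(1+\kappa^2y_*^2)\,I+\kappa^2y_*^2\Big(t+\frac{6\iota c_2M^2}{y_*^2}\Big)\Xi .$$
Thus a change of hypothesis only translates the uniform variable $t$. The two frozen laws are at distance at most $\mathbf E\min(1,3c_2M^2/y_*^2)$, which is below $1/10$ for small $c_2$. The two actual laws are therefore at distance at most $3/10$.

Under hypothesis $0$ we have $S_2=0$. Under hypothesis $1$ we have $\|S_2\|\ge\|\lambda\|/2$ with prior probability tending to one. For any estimator, the test $\{\|\widehat S_2\|\ge\|\lambda\|/4\}$ has error probabilities summing to at least $7/10$. By Step 2, the maximal risk is at least
$$c\|\lambda\|^2\ge c\,v^2\tau\ge c\,\mu^{4\beta/(2\beta+1)}.$$
The same bound holds for $Q$, whose coefficient of $w^2$ is $-S_2$. $\square$

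### 7.5. Proof of Theorem 5.3

Necessity follows from the lower bound in Theorem 5.2. Conversely, suppose that $M_n=o(n^\beta)$.

The map $s\mapsto q_s$ is injective on $\mathcal K_0$. Indeed, the zeros of $q_s$ in $0<|w|<1$ are the roots of $s$ in that region. Its zeros on the circle are the unit roots of $s$, with doubled multiplicities. Since $\mathcal K_0$ is compact, the inverse map is uniformly continuous.

Let $\widehat S(x)$ minimize $|q_s-\widehat Q_{\beta,M_n}(x)|$ over $\mathcal K_0$, and let $S^0(x)$ be a point of $\mathcal K_0$ nearest to $S(x)$. By Lemma A.1, $S^0-S\to0$ uniformly in $x$ and $S$. Hence
$$|q_{\widehat S(x)}-q_{S^0(x)}|\le2|\widehat Q_{\beta,M_n}(x)-Q(x)|+o(1).$$
It follows that for every $\delta>0$ there is a constant $C_\delta$ with
$$\|\widehat S-S\|^2\le\delta+C_\delta\|\widehat Q_{\beta,M_n}-Q\|^2+o(1).$$
Since $\psi_\beta(M_n)\to0$, Theorem 5.1 completes the proof. $\square$

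### 7.6. Proof of Theorem 5.4

The estimator $\widehat Q_{\beta,M}$ does not depend on $M$ for $M\le n^{\beta-1/4}$, and it vanishes for $M>n^\beta$. Between these levels, $\psi_\beta(2^i)$ grows geometrically in $i$. On $\Gamma_M$ we have $\widehat M\le2M$. Summing the version of (7.2) with an indicator over the distinct estimators, we obtain
$$\mathbf E\|\widehat Q_{\beta,\widehat M}-Q\|^2\mathbf 1_{\Gamma_M}\le C\psi_\beta(M). \tag{7.5}$$

We next show that, for large $A$, with probability at least $1-C/n$,
$$\|\widehat Q_{j,\widehat M}-Q\|^2\le A^2\psi_j(\widehat M)\qquad\text{for all }1\le j<\beta. \tag{7.6}$$
If $\widehat M>n^j$, this inequality only requires $A\ge\|Q\|$. Otherwise the event $\Gamma=\Gamma_{n^{\beta-1}}$ occurs, and there are $O(\ln n)$ possible pairs $(j,\widehat M)$. Fix one of them, with its values $\psi$ and $H$. Then
$$\psi\ge n^{-1+c},\qquad H/n\le2\psi,\qquad \|Q-\Pi_HQ\|^2\le C\psi.$$

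Proposition 3.1 with $M=n^{\beta-1}$ has $\mu_l\le C/d$. By (3.2), all $L_\nu$ norms of $\|\varpi\|\mathbf 1_\Gamma$ are $O(n^{-1/2})$.

The variable $\|\Pi_H\eta\|^2$ is a sum of $H$ terms, one for each interval of the partition. All $L_\nu$ norms of these terms are $O(1/n)$, by the Marcinkiewicz–Zygmund inequality. Since $H<d$, the terms are 1-dependent. So the mean of the sum is at most $C\psi$, and its deviation from the mean has $L_\nu$ norm at most
$$C\sqrt H/n\le Cn^{-c/2}\psi.$$
Markov's inequality with large $\nu$ and a union bound now give (7.6).

On the event (7.6), induction shows that $Q$ lies in each of the balls used to define $\widetilde Q_1,\dots,\widetilde Q_\beta$. Indeed, projection onto a ball containing $Q$ does not increase the distance to $Q$. In particular,
$$\|\widetilde Q_\beta-Q\|\le\|\widehat Q_{\beta,\widehat M}-Q\|.$$
Since $\psi_j$ does not increase with $j$, we always have
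$$\|\widehat Q_*-\widetilde Q_\beta\|\le\beta_*A\,\psi_\beta(\widehat M)^{1/2},\qquad \|\widehat Q_*\|\le\beta_*A.$$
Together with (7.5), these bounds prove the theorem. $\square$

## A. Appendix

### A.1. Location of the roots

**Lemma A.1.** *Let $\delta>0$. For all sufficiently large $n$, all $S\in\Theta_\beta(n^\beta)$ and all $x\in[0,1]$, the roots of $S(x)$ have modulus at most $1+\delta$.*

**Proof.** Suppose not. Along a subsequence there are $S_n\in\Theta_\beta(n^\beta)$ and points $t_n$ with $S_n(t_n)\to s$, where the companion matrix $A_s$ has an eigenvalue outside the closed unit disc. Choose $\rho>1$ smaller than its modulus, with no eigenvalue on the circle $|z|=\rho$.

Split $\mathbb R^p$ into the spectral subspaces corresponding to the outside and the inside of this circle. Equip them with Euclidean norms such that $|A_sv_+|>\rho|v_+|$ and $|A_sv_-|<\rho|v_-|$ for nonzero vectors. The form $\mathcal H(v)=|v_+|^2-|v_-|^2$ satisfies
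$$\mathcal H(A_sv)>\rho^2\mathcal H(v),\qquad v\ne0.$$
The class $W_\beta$ is equicontinuous. So this inequality persists for $A_{S_n(x)}$ when $|x-t_n|\le c$. Hence, for some $p\le i<k\le n$, the transition matrix $P$ from time $i$ to time $k$ has norm at least $c\rho^{cn}$.

On the other hand, $X_i$ is a bounded unit triangular transform of the last $p$ innovations, plus an independent vector. Thus $\operatorname{Cov}X_i\ge cI$ and $\operatorname{Cov}X_k\ge cPP'$. This contradicts $\mathbf E|X_k|^2\le pn^{2\beta}$. $\square$

### A.2. A lower bound for the normalized design

Let $\mathcal V$ be the set of $v\in\mathbb R^p$ such that $\sum_jv_jw^{j-1}=\prod_{i<p}(1-\lambda_iw)$ with all $|\lambda_i|\le1-\epsilon$.

**Lemma A.2.** *There is $c_*>0$ with the following property. For $S\in\Theta_\beta(n^\beta)$ and $F\in\mathcal P$, with probability at least $1-C/n$,*
$$v'G_lv\ge c_*\qquad\text{for all }v\in\mathcal V,\ 1\le l\le d.$$

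**Proof.** The Paley–Zygmund inequality gives $\mathbf P(|\xi_1|\ge1/2)\ge c$. By the inequalities of Chebyshev and Bernstein, with probability at least $1-C/n$ we have $\max_k|y_k|\le n^{\beta+1}$ and, for every $l$,
$$\sum_{k\in J_l}\xi_k^2\le2N_l,\qquad \#\{k\in J_l:|\xi_k|\ge1/2\}\ge cN_l.$$
We work on this event. Since $|\xi_k|\le|X_k|+2^p|X_{k-1}|$,
$$\sum_{k\in J_l}\frac{|X_{k-1}|}{1+|X_{k-1}|}\ge cN_l. \tag{A.1}$$

Fix $v\in\mathcal V$. Identically, $X_k=KX_{k-1}+(v'X_k,0,\dots,0)'$, where $K$ is a companion matrix with eigenvalues $\lambda_1,\dots,\lambda_{p-1},0$. Put $\rho=1-\epsilon/2$ and $|X|_*=\sup_{j\ge0}\rho^{-j}|K^jX|$. Uniformly in $v$,
$$|X|\le|X|_*\le C_0|X|,\qquad |X_k|_*\le\rho|X_{k-1}|_*+C_0|v'X_k|.$$

Let $0<\delta<1/2$ and $\ell_k=\ln(1+|X_k|_*)$. Call $k$ informative if $C_0|v'X_k|\ge\delta(1+|X_k|_*)$. For a non-informative $k$, the preceding inequality gives
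$$\ell_k-\ell_{k-1}\le2\delta-(1-\rho)\frac{|X_{k-1}|}{1+|X_{k-1}|}.$$
For every $k$, equation (1.1) gives $\ell_k-\ell_{k-1}\le C(1+|\xi_k|)$.

Let $N^*$ be the number of informative indices in $J_l$. Summing over $J_l$ and using (A.1) and the Cauchy–Schwarz inequality, we find
$$-C\ln n\le2\delta N_l-cN_l+C\sqrt{N^*N_l},$$
with constants independent of $\delta$. For small fixed $\delta$ this forces $N^*\ge cN_l$. Each informative index contributes at least $\delta^2/(C_0^2N_l)$ to $v'G_lv$. $\square$

### A.3. Identification of the coefficients

**Lemma A.3.** *Let $0\le G\le I$ and $v'Gv\ge c_*$ for all $v\in\mathcal V$. Then, for all $s,\theta\in\mathcal K_\epsilon^+$,*
$$|s-\theta|^2\le C\big(|q_s-q_\theta|^2+(s-\theta)'G(s-\theta)\big).$$

**Proof.** Suppose not. By compactness there are admissible sequences $s_i\to s$, $\theta_i\to\theta$ and $G_i\to G$ such that
$$\frac{s_i-\theta_i}{|s_i-\theta_i|}\to u,\qquad \frac{|q_{s_i}-q_{\theta_i}|}{|s_i-\theta_i|}\to0,\qquad u'Gu=0.$$
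Put $u(w)=\sum_ju_jw^j$. Factor $a_\theta=bg$, where $b$ contains the factors $1-\lambda w$ with $|\lambda|\le1-\epsilon$. Then $\deg g\le2$. We show that $u(w)$ is a multiple of $w\,b(w)$. This makes $u$ a nonzero multiple of an element of $\mathcal V$, which contradicts $u'Gu=0$.

First let $s\ne\theta$. Then $q_s=q_\theta$. Since $1/(1+\epsilon)>1-\epsilon$, the zeros of $q_\theta$ in $0<|w|\le1-\epsilon$ determine $b$. So $a_s=b\widetilde g$, with $\deg\widetilde g\le2$ and
$$\widetilde g(w)\widetilde g(1/w)=g(w)g(1/w).$$
Both $g$ and $\widetilde g$ have constant term $1$. Comparing the coefficients of $w^2$ shows that $\widetilde g-g$ is a multiple of $w$. Hence $a_s-a_\theta$ is a multiple of $w\,b(w)$.

Now let $s=\theta$. Differentiating $q_s$ shows that $f=u/a_\theta$ satisfies $f(w)=-f(1/w)$. The right side has no poles in $|w|>1+\epsilon$, and it vanishes at infinity. All zeros of $b$ lie in that region. Theref$f=u_0/g$, where $u_0$ is a polynomial with $u_0(0)=0$ and $\deg u_0<2$. Again $u(w)$ is a multiple of $w\,b(w)$. $\square$
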